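# Sharp Existence Thresholds for Infinite-Horizon All-Against-One Games with One Shared Actuator or with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an All-Against-One (AAO) linear-quadratic differential game, a group of players regulates a system while one opponent drives it away from the origin. We ask how strong the opponent may be, when the group cannot cancel its input directly, before stabilizing Nash equilibria cease to exist. The horizon is infinite and all state weights are definite. First, suppose that the group shares one scalar actuator from which the system is controllable, and that a single-input opponent acts at most one integrator upstream. An explicit number $\theta$ is then decisive. If $\theta<1$, a stationary feedback equilibrium exists for every group size and all group weights. If $\theta>1$, it fails to exist for some weights. Second, allow arbitrary nonzero input matrices, and let the players use linear periodic strategies with a finite-dimensional memory of observed inputs. A stabilizing subgame-perfect equilibrium then exists if and only if the state-feedback $H_\infty$ inequality for the opponent is feasible.

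## I. Introduction

A system may be attacked at a point that its regulators cannot reach directly. A dissenting subsystem moves its own state, which the other subsystems influence only through the dynamics. Likewise, an evader may choose its velocity while its pursuer chooses only an acceleration.

Talebi, Simaan and Qu [1] introduced AAO games to describe conflicts between a group and one opponent. We study the infinite-horizon version
$$\dot x=Ax+\sum_{j=1}^M B_ju_j,\qquad J_i=\int_0^\infty\big(x^\top Q_ix+|u_i|^2\big)\,dt,\tag{1}$$
where $x\in\mathbb R^n$, $M\ge2$, and the matrices are constant. Player 1 is the opponent, with $Q_1<0$. Players $2,\dots,M$ are the members of the group, with $Q_i>0$. The control weights have been normalized to the identity.

The explicit existence result of [1] concerns finite horizons. It requires diagonal data and an opponent whose input is dominated by that of every member. The stability result of [1] presupposes a solution. For games with nonnegative weights [2], classical existence theorems impose restrictions such as a sufficiently stable $A$ [3]. A related two-player game, in which the opponent also profits from the regulator's effort, appears in mixed $H_2/H_\infty$ control [4].

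The group cannot hold the opponent in equilibrium unless it could do so by a joint commitment. This is a state-feedback $H_\infty$ condition (Theorem 1). We determine, in two settings, how much of this capability survives when every member minimizes its own cost.

- **Without memory (Theorem 2).** Let $n\ge2$, let $B_i=b$ for all members with $(A,b)$ controllable, and let $B_1=fAb+gb$ for scalars $f,g$. Put $\theta=-f^2b^\top Q_1b$. Equilibria exist for all group weights if $\theta<1$, and fail to exist for some if $\theta>1$. The opponent's reward is restricted only in the direction $b$.
- **With memory (Theorem 3).** Let all $B_j$ be nonzero, and allow linear periodic strategies that remember observed inputs. Then the $H_\infty$ condition is also sufficient, for all group weights.

Strategies with memory have a long history. Sufficient conditions for affine ones appear in [5], trigger strategies in [6], and credibility conditions for linear incentives in [7]. Theorem 3 requires optimality after every history, and it includes a player whose cost is not convex. Its proof borrows two ideas: carrying costates as states, as in recursive contracts [8], and removing fixed modes by time-varying gains [9]. The proof of Theorem 2 starts from Kalman's return-difference identity [10].

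Section II proves these results. Section III compares independent play with forming a team, Section IV gives an example, and Section V concludes.

### A. Notation

Write $C=-Q_1>0$, $H_j=B_jB_j^\top$ and $B=[B_2\ \cdots\ B_M]$. The standard basis vectors are $e_j$. "Periodic" means of period one, and "stable" means exponentially stable. Norms of transfer functions are taken on the imaginary axis, with $\|\cdot\|_2$ normalized so that Parseval's identity holds.

## II. Characterization of Closed-Loop Nash Strategies

### A. Equilibria and a Necessary Condition

A *profile* consists of an extended system and feedback laws,
$$\dot z=\mathcal A(t)z+\sum_j\mathcal B_j(t)u_j,\qquad u_j=U_j(t)z,\qquad z=(x,\xi).$$
The first $n$ rows are the dynamics (1), and all coefficients are smooth and periodic. Play starts with the memory $\xi=0$. The profile is *memoryless* if $\xi$ is absent and the $U_j$ are constant.

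A profile is an *equilibrium* if its closed-loop matrix $\bar A$ is stable and, from every initial time and every initial $z$, no player can lower its cost unilaterally. Every locally square-integrable deviation is allowed, whether stabilizing or not. The cost of a deviation is the lower limit of its finite-horizon costs.

For a stable profile, write $x=Xz$ and let $S_i$ be the periodic solution of
$$-\dot S_i=\bar A^\top S_i+S_i\bar A+X^\top Q_iX+U_i^\top U_i .$$
Suppose that only player $i$ deviates, by $v=u_i-U_iz$. Differentiating $V_i=z^\top S_iz$ gives
$$\int_{t_0}^T\!\big(x^\top Q_ix+|u_i|^2\big)=V_i(t_0)-V_i(T)+\int_{t_0}^T\!\big(|v|^2+2v^\top(U_i+\mathcal B_i^\top S_i)z\big).\tag{2}$$

**Lemma 1.** *Every equilibrium satisfies*
$$U_i=-\mathcal B_i^\top S_i\quad(1\le i\le M),\qquad S_1\le0.\tag{3}$$
*Conversely, a stable profile satisfying (3) is an equilibrium if $z\to0$ under every finite-cost unilateral deviation of a member.*

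*Proof.* Small compactly supported $v$ in (2) give the equalities. The control $u_1=0$ has nonpositive cost, so $S_1\le0$. The converse follows by letting $T\to\infty$ in (2). ∎

Memoryless equilibria therefore correspond to the solutions of
$$\bar A^\top S_i+S_i\bar A+Q_i+S_iH_iS_i=0,\qquad \bar A=A-\sum_jH_jS_j,\tag{4}$$
in the open cone $\mathcal O=\{S_1<0,\ S_2,\dots,S_M>0\}$. Indeed, solutions of (4) are nonsingular, because $S_iy=0$ implies $y^\top Q_iy=0$. In $\mathcal O$, the equation for $i=2$ makes $\bar A$ stable.

Call a constant gain $K$ *deterrent* if $A_K=A-BK$ is stable and
$$\|C^{1/2}(sI-A_K)^{-1}B_1\|_\infty<1 .$$
By the bounded real lemma [11], each of the following is equivalent to this:

- some $P>0$ satisfies $A_K^\top P+PA_K+C+PH_1P<0$;
- some $N>0$, with $A_K+H_1N$ stable, satisfies
$$A_K^\top N+NA_K+C+NH_1N=0.\tag{5}$$

Put $Y=P^{-1}$. By Finsler's lemma, a deterrent gain exists exactly when
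$$\exists\,Y>0:\quad AY+YA^\top+H_1+YCY\ \text{ is negative definite on }\ker B^\top .\tag{H}$$
A Schur complement turns (H) into a linear matrix inequality.

**Theorem 1.** *If an equilibrium exists, then (H) holds.*

*Proof.* This is the usual zero-sum argument [12]. Let the opponent deviate by $v$, starting from $z=(x_0,0)$. Stability gives $\int_0^T|z|^2\le\kappa\big(|x_0|^2+\int_0^T|v|^2\big)$ for a constant $\kappa$. Together with (2) and (3), this yields $\delta,\kappa'>0$ such that, for all $u_1$ and $T$,
$$\int_0^T\Big(x^\top(C+\delta I)x+\delta\sum_{i\ge2}|u_i|^2-|u_1|^2\Big)\le\kappa'|x_0|^2 .$$
Let $P(0)=0$ and
$$\dot P=A^\top P+PA+C+\delta I+P(H_1-\delta^{-1}BB^\top)P .$$
Choosing $u_1=B_1^\top P(T-t)x$ and completing squares shows that $P(T)\le\kappa'I$ as long as $P$ exists. Also $\dot P>0$, since $\dot P$ solves a homogeneous Lyapunov equation and $\dot P(0)>0$. Thus $P$ converges to a positive definite stationary solution $P_\infty$. The gain $K=\delta^{-1}B^\top P_\infty$ satisfies the strict Riccati inequality above. ∎

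### B. Existence of Memoryless Solutions

In this subsection $n\ge2$, $B_i=b\in\mathbb R^n$ for $i\ge2$, the pair $(A,b)$ is controllable, and
$$B_1=fAb+gb,\qquad\theta=f^2\,b^\top Cb .\tag{6}$$
We use companion coordinates. Thus $b=e_n$, the $j$th row of $A$ is $e_{j+1}^\top$ for $j<n$, and $B_1\in fe_{n-1}+\mathbb Re_n$.

Given a solution of (4) in $\mathcal O$, set
$$N=-S_1,\qquad L=B_1^\top N,\qquad K_i=b^\top S_i,\qquad K=\sum_{i\ge2}K_i .$$
Define $\chi(s)=\det(sI-\bar A)$ and
$$\Phi=(sI-\bar A)^{-1}b,\qquad W=L\Phi,\qquad\sigma_i=1-K_i\Phi,\qquad\sigma=1-\sum_{i\ge2}(1-\sigma_i).$$
Then
$$(sI-A)\Phi=b\sigma+B_1W.\tag{7}$$
Multiplying (4) by $\Phi^*$ and $\Phi$ gives, on the imaginary axis,
$$|\sigma_i|^2+\Phi^*Q_i\Phi=1\qquad(i\ge2).\tag{8}$$
In particular $|\sigma|\le2M$ there. The matrix $\bar A$ is lower Hessenberg with superdiagonal $1,\dots,1,\beta$, where $\beta=1+fLb$. Hence
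$$\Phi_j=\beta s^{j-1}/\chi\quad(j<n),\qquad s\Phi_{n-1}=\Phi_n+fW,\tag{9}$$
and $\chi\Phi_n$ is monic of degree $n-1$.

The next lemma is the main estimate. Solutions could degenerate only if the opponent cancelled the effect of the group on $x_{n-1}$, and for $\theta<1$ doing so is unprofitable.

**Lemma 2.** *Fix $C$ and $M$. Consider a sequence of such games, with convergent $A$ and $B_1$, and solutions in $\mathcal O$ for which $\|\Phi\|_\infty$ is bounded.*

1. *The quantities $\|\Phi\|_2$, $\|W\|_2$ and $b^\top Nb$ are bounded.*
2. *Suppose also that the members' weights converge, possibly to singular limits, and that $\lim\theta<1$. Then a subsequence of the solutions converges, and the limit of $\bar A$ is stable.*

*Proof.* Along every closed-loop trajectory,
$$0\le x(0)^\top Nx(0)=\int_0^\infty\big(x^\top Cx-|Lx|^2\big).\tag{10}$$
Taking $x(0)=b$ gives $b^\top Nb+\|W\|_2^2\le\|C\|\,\|\Phi\|_2^2$. By (7), $|\Phi(\mathrm i\omega)|\le\kappa(1+|W|)/|\omega|$ for large $|\omega|$. Splitting the integral at a large frequency $\omega_0$, we obtain
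$$\|\Phi\|_2^2\le\kappa'\big(\omega_0+\omega_0^{-2}\|W\|_2^2\big).$$
Fixing $\omega_0$ large enough proves part 1.

*Limits.* Let $\nu\ge1$ be the largest modulus of a coefficient of $\chi$. Pass to a subsequence with $\chi/\nu\to\hat\chi\ne0$. The polynomials $\chi\Phi/\nu$, $\chi W/\nu$ and $\chi\sigma_i/\nu$ have degree at most $n$ and are bounded in $L^2$ on the segment $[0,\mathrm i]$. We may assume that they converge too.

Then $\Phi,W,\sigma_i,\sigma$ converge, locally uniformly away from the zeros of $\hat\chi$, to real rational functions $\hat\Phi,\hat W,\hat\sigma_i,\hat\sigma$. The zeros of $\hat\chi$ lie in the closed left half-plane. By Fatou's lemma, $\hat\Phi$ and $\hat W$ are square-integrable on the imaginary axis. They are therefore strictly proper, with all poles in the open left half-plane.

*Parity.* By (8), each real number $\hat\sigma_i(\infty)$ equals $\pm1$. Hence $\hat\sigma(\infty)$ is an odd integer, and $\hat\sigma\not\equiv0$.

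*The function $\hat\Phi_1$ is nonzero.* Suppose otherwise. Then (9) gives $\hat\Phi=-fb\hat W$, with $f$ replaced by its limit. By (7) and $\hat\sigma\not\equiv0$, we have $\hat W\not\equiv0$.

Take a contour in the open left half-plane, symmetric about the real axis, that encloses all zeros of $\hat\chi$ in that half-plane. Then
$$x(t)=\frac1{2\pi\mathrm i}\oint e^{st}\Phi(s)\,ds$$
is a real closed-loop trajectory. Along the sequence, $x$ and $Lx$ converge in $L^2(0,\infty)$ to the inverse Laplace transforms of $\hat\Phi$ and $\hat W$. The right side of (10) thus tends to $(\lim\theta-1)\|\hat W\|_2^2<0$, a contradiction.

*Convergence.* We now have $\hat\Phi_1=\hat\beta/\hat\chi$ with a constant $\hat\beta\ne0$. So $\hat\chi$ has no imaginary zeros. By (9), $s^{n-1}\hat\Phi_1$ is strictly proper, which forces $\deg\hat\chi=n$. Consequently $\nu$ has a finite limit, $\chi$ has a stable limit, and $\beta$ has a nonzero limit.

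The entries of $\chi\Phi$ therefore converge to a basis of the polynomials of degree less than $n$. Since $L\chi\Phi$ and $K_i\chi\Phi$ converge, so do $L$ and $K_i$. Hence $\bar A$ converges to a stable matrix. Reading (4) as a Lyapunov equation shows that each $S_i$ converges. ∎

**Theorem 2.** *Let $n\ge2$ and $M\ge2$. Let all members share the input vector $b$, with $(A,b)$ controllable, and assume (6).*

1. *If $\theta<1$, a memoryless equilibrium exists for all $Q_2,\dots,Q_M>0$.*
2. *If $\theta>1$, there are $Q_2,\dots,Q_M>0$, with $\sum_{i=1}^MQ_i>0$, for which no memoryless equilibrium exists.*

*Proof of part 1.* Deform the game in two stages. First move $B_1$ linearly to zero, and move the last row of $A$ linearly to that of a stable companion matrix. Then multiply the members' weights by $\mu$, with $\mu$ decreasing from $1$ to a small $\mu_0>0$.

Throughout, $\theta$ stays at or below its initial value, and (8) bounds $\|\Phi\|_\infty$. By Lemma 2 and the nonsingularity of solutions, all solutions in $\mathcal O$ remain in a compact subset of $\mathcal O$. The Brouwer degree of (4) on $\mathcal O$ is therefore constant. We compute it at the end of the deformation.

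There $\Phi=(sI-A)^{-1}b\sigma$ with $A$ stable, so $\|\Phi\|_\infty$ remains bounded even as $\mu\to0$. By Lemma 2, any sequence of solutions with $\mu\to0$ has a convergent subsequence. In the limit, $P=\sum_{i\ge2}S_i\ge0$ satisfies
$$\bar A^\top P+P\bar A+\sum_{i\ge2}K_i^\top K_i=0 .$$
The kernel of $P$ is annihilated by every $S_i$ with $i\ge2$, and it is invariant under $\bar A$ and $A$. If $P\ne0$, pass to the quotient by this kernel, where $P>0$ and $A$ is still stable. Since $S_iP^{-1}S_i\le S_i$, multiplying by $P^{-1}$ and taking traces gives
$$0=2\operatorname{tr}A-2Kb+\sum_{i\ge2}K_iP^{-1}K_i^\top\le2\operatorname{tr}A-Kb<0 .$$
So $P=0$. The only possible limit is $(S_1^0,0,\dots,0)$, where $A^\top S_1^0+S_1^0A+Q_1=0$.

At this point the Jacobian of (4) is block triangular, with invertible Lyapunov operators on the diagonal. For small $\mu_0$, the implicit function theorem gives exactly one nearby solution, and it is nondegenerate. It lies in $\mathcal O$, because $\bar A$ is stable and $S_1^0<0$. The degree is $\pm1$, so the original game has a solution in $\mathcal O$.

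*Proof of part 2.* Take $Q_i=\operatorname{diag}(\tau^4,\tau^2,\dots,\tau^2)$ for $i\ge2$. Suppose that equilibria exist along a sequence $\tau\to\infty$. Put $k=Kb>0$, $A_K=A-bK$, $\psi=\det(sI-A_K)$ and $T=(sI-A_K)^{-1}B_1$. The opponent's equation is (5), so $A_K$ is stable. On the imaginary axis, (5) gives
$$T^*CT+|\chi/\psi|^2=1.\tag{11}$$

First, $|K|=O(1+k)$. Otherwise, along a subsequence, $|K|\to\infty$ and $K/|K|\to\hat K\ne0$ with $\hat Kb=0$. Fix an imaginary $s$ with $\sum_{j<n}\hat K_js^{j-1}\ne0$. By (11) we may assume $T(s)\to\hat T$. The identity $(sI-A)T-B_1=-bKT$ gives
$$\hat K\hat T=0,\qquad\hat T_j=s^{j-1}\hat T_1\ \ (j<n),\qquad s\hat T_{n-1}=\hat T_n+f .$$
Thus $\hat T=-fb$ and $\hat T^*C\hat T=\theta>1$, contradicting (11).

It follows that the coefficients of $\psi$ are $O(1+k)$. So are those of $\chi$, since $|\chi|\le|\psi|$ on the axis. Let $\psi_j,\chi_j$ denote the coefficients of $s^{n-j}$. Multiply (11) by $|\psi|^2$ and compare the coefficients of $\omega^{2n-2}$:
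$$\psi_1^2-\chi_1^2=2(\psi_2-\chi_2)+B_1^\top CB_1=O(1+k).$$
Here $\psi_1=k-\operatorname{tr}A$, $\chi_1>0$ and $\psi_1-\chi_1=LB_1>0$. Hence $LB_1=O(1)$. By (8) and part 1 of Lemma 2,
$$(Lb)^2\le(LB_1)(b^\top Nb)=O(1).\tag{12}$$

Now sum the $(n,n)$ entries of (4) over the members:
$$2k^2-\sum_{i\ge2}(K_ib)^2=(M-1)\tau^2+2K(Ab+B_1Lb)=(M-1)\tau^2+O(1+k).$$
The left side lies between $k^2$ and $2k^2$. So $k\to\infty$ and $k=O(\tau)$.

Since $Ab=(B_1-gb)/f$, the $(n,n)$ entry of (5) reads
$$2(k+g/f)\,b^\top Nb=b^\top Cb+2Lb/f+(Lb)^2 .$$
Therefore $b^\top Nb\to0$, and (12) gives $\beta\to1$. Finally, (8) and (9) at $s=0$ give $\tau^2|\beta|\le|\chi(0)|=O(\tau)$. This is impossible, so no memoryless equilibrium exists for large $\tau$. ∎

The form (6) cannot be relaxed if the result is to hold for every prescribed decay rate. Weighting the costs by $e^{2\lambda t}$ replaces $A$ by $A+\lambda I$ and leaves $\theta$ unchanged. Set $\theta=\infty$ when $B_1\notin\operatorname{span}(b,Ab)$.

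**Corollary 1.** *Let $n\ge2$, let the members share $b$ with $(A,b)$ controllable, and let the opponent have one input, with $\theta\ne1$. Memoryless equilibria exist for all group weights and all plants $A+\lambda I$, $\lambda\ge0$, if and only if $\theta<1$.*

*Proof.* Only $\theta=\infty$ remains. Choose $p\perp b,Ab$ with $B_1^\top p\ne0$. If (H) holds for $A+\lambda I$, then for every $y\perp b$,
$$2(A^\top y)^\top Yy+2\lambda\,y^\top Yy+(B_1^\top y)^2+y^\top YCYy\le0 .$$
Completing the square gives $y^\top Yy=O(1/\lambda)$ for both $y=p$ and $y=A^\top p$. By Cauchy–Schwarz, $(A^\top p)^\top Yp=O(1/\lambda)$. The inequality at $y=p$ then fails for large $\lambda$, and Theorem 1 applies. ∎

### C. Existence of Solutions with Memory

We return to general input matrices. We need some standard facts about periodic systems [13], which are proved in the Appendix for bounded measurable coefficients. A symmetric periodic solution of
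$$-\dot P=E^\top P+PE+Q-PHP\tag{13}$$
is *stabilizing* if $E-HP$ is stable. For a constant matrix $X$, the pair $(E,X)$ is *detectable* if every solution of $\dot\eta=E\eta$ with $X\eta\equiv0$ tends to zero.

**Lemma 3.** *Let the coefficients be bounded, measurable and periodic, with $H$ and $Q$ symmetric.*

1. *Stability, detectability and the existence of a stabilizing solution persist under changes of the coefficients that are small in $L^1(0,1)$. The solution varies continuously in the uniform norm.*
2. *Let $H=GG^\top$ and $Q\ge0$. A stabilizing solution exists if neither of the following systems has a nonzero solution bounded on $[0,\infty)$:*
$$\text{(S)}\ \ \dot\pi=-E^\top\pi,\ \ G^\top\pi=0;\qquad\qquad\text{(O)}\ \ \dot\eta=E\eta,\ \ Q\eta=0 .$$
3. *If $(E,X)$ is detectable, $\dot\eta-E\eta\in L^2$ and $X\eta\in L^2$, then $\eta\to0$.*

**Theorem 3.** *Let $B_j\ne0$ for all $j$. For any $Q_2,\dots,Q_M>0$, the game has an equilibrium, with memory allowed, if and only if (H) holds.*

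*Moreover, let $K$ be any deterrent gain and let $\varepsilon>0$. There is an equilibrium with $\dim\xi=n(3^M-3)/2$ along whose play the group uses $-K(t)x$, with $\sup_t\|K(t)-K\|<\varepsilon$.*

*Proof.* Necessity is Theorem 1. For sufficiency we build one block of states for each player. Block $j$ describes what follows a deviation by player $j$. It has dimension $n_j=3^{j-1}n$, a stable matrix $F_j$ and an input matrix $D_j$. Its contributions to $x$ and $u_l$ are given by $X_j=[I_n\ \ 0]$ and by matrices $U_{lj}$.

*Step 1: auxiliary signs.* Take periodic measurable matrices $\rho_{lj}(t)$ of size $\dim u_l\times n_j$, for $j<l$, and a vector $r(t)$ of size $\dim u_M$. All entries are $\pm1$. Choose them so that every joint sign pattern occurs on a set of positive measure in every interval. The usual construction with fat Cantor sets does this.

We use the following *sign rule*. Suppose that an expression is a polynomial in the signs, with coefficients continuous in $t$, and that it vanishes almost everywhere. Then it vanishes for every $t$ and every sign pattern. This holds because each pattern occurs at a dense set of times, even after a null set is removed. Trajectories and Riccati solutions count as continuous coefficients. The signs will be smoothed in Step 5.

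*Step 2: the blocks.* Let $K_l$ be the rows of $K$ that belong to member $l$. For small $\epsilon>0$, put
$$U_{l1}=-K_l+\epsilon\rho_{l1}\ \ (l\ge2),\qquad E_1=A+\sum_{l\ge2}B_lU_{l1},\qquad G_1=B_1 .$$
For $i\ge2$, suppose that the earlier blocks are defined. Block $i$ has state $\eta=(x,(p_j,q_j)_{j<i})$, with $p_j,q_j\in\mathbb R^{n_j}$. Consider
$$\begin{aligned}
\dot x&=Ax+\textstyle\sum_lB_lu_l,\\
-\dot p_j&=F_j^\top p_j+X_j^\top Q_jx+U_{jj}^\top u_j,\\
-\dot q_j&=F_j^\top q_j+X_j^\top Q_ix+U_{ij}^\top u_i,
\end{aligned}\tag{14}$$
where
$$u_j=U_{ji}\eta:=-D_j^\top p_j\ \ (j<i),\qquad u_l=U_{li}\eta:=\rho_{li}\eta\ \ (l>i).$$
Write this system as $\dot\eta=E_i\eta+G_iu_i$. The components of $G_i$ in the slots $x,p_j,q_j$ are $B_i$, $0$ and $-U_{ij}^\top$.

Let $\Gamma_i=0$ for $i<M$. Let $\Gamma_M$ equal $\epsilon'\gamma r^\top$ in the slot $p_1$ and zero elsewhere, where $B_1^\top\gamma\ne0$ and $\epsilon'>0$ is small. For every $i\ge1$, let $P_i$ be the stabilizing solution of (13) with
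$$E=E_i,\qquad Q=X_i^\top Q_iX_i,\qquad H=G_iG_i^\top-\Gamma_i\Gamma_i^\top .$$
Define
$$D_i=G_i+\Gamma_i,\qquad U_{ii}=-D_i^\top P_i,\qquad F_i=E_i+G_iU_{ii}.$$
Direct substitution gives
$$-\dot P_i=F_i^\top P_i+P_iF_i+X_i^\top Q_iX_i+U_{ii}^\top U_{ii},\tag{15}$$
$$X_iF_i=AX_i+\sum_lB_lU_{li},\qquad X_iD_i=B_i .\tag{16}$$
The second line of (14) also reads $-\dot p_j=E_j^\top p_j+X_j^\top Q_jx$.

*Step 3: each $P_i$ exists and each $F_i$ is stable.* For $i=1$ and $\epsilon=0$, take $P_1=-N$ from (5). By Lemma 3, for small $\epsilon$ the solution $P_1$ exists and both $E_1$ and $F_1$ are stable.

For $i\ge2$, write a solution of $\dot\pi=-E_i^\top\pi$ as $\pi=(\lambda,(a_j,c_j)_{j<i})$. Its derivative is the sum of $-\sum_{l>i}\rho_{li}^\top B_l^\top\lambda$ and the vector with components
$$-A^\top\lambda+\sum_{j<i}(Q_jX_ja_j+Q_iX_jc_j),\qquad E_ja_j+D_jB_j^\top\lambda,\qquad F_jc_j .$$

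**Claim.** *Suppose that all $c_j\equiv0$ and, if $i=M$, that $B_M^\top\lambda\equiv0$. Then all $a_j\equiv0$, $\dot\lambda=-A^\top\lambda$, and $B_l^\top\lambda\equiv0$ for every $l\ne i$.*

The sign rule, applied to the equation for $c_1$, gives $B_l^\top\lambda=0$ for $l>i$. So the extra term in $\dot\pi$ vanishes, and $B_M^\top\lambda=0$ in every case. Differentiate this last identity twice, using $X_jE_j=AX_j+\sum_{l\ne j}B_lU_{lj}$. The matrix $\rho_{Mj}$ appears in the result only through a nonzero multiple of $B_M^\top Q_jB_M\rho_{Mj}a_j$. Since $Q_j$ is definite, $B_M^\top Q_jB_M\ne0$, and the sign rule gives $a_j=0$. Then $D_jB_j^\top\lambda=0$, and (16) gives $B_j^\top\lambda=0$ for $j<i$. This proves the claim.

If in addition $B_i^\top\lambda=0$, then $\dot\lambda=-A_K^\top\lambda$. In that case a bounded $\pi$ must vanish.

For (S), we have $G_i^\top\pi=B_i^\top\lambda-\sum_{j<i}U_{ij}c_j=0$. The sign rule gives $c_j=0$, and then $B_i^\top\lambda=0$. So (S) has no nonzero bounded solution.

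For (O), the condition $x\equiv0$ gives $\sum_{l\ne i}B_lU_{li}\eta=0$. If $i<M$, the term $B_M\rho_{Mi}\eta$ forces $\eta\equiv0$. This also shows that $(E_i,X_i)$ is detectable for $2\le i<M$.

If $i=M$, the identity is $\sum_{j<M}B_jD_j^\top p_j=0$. Split each $p_j$ with $j\ge2$ in the same way as $\pi$, and put $\lambda_j=X_jp_j$ for all $j$. The signs $\rho_{jk}$ in $D_j$ force the $c$-components of $p_j$ to vanish. This leaves
$$\sum_{j<M}H_j\lambda_j=0.\tag{17}$$
Suppose that $\eta$ is bounded. We have $\dot p_j=-E_j^\top p_j$, so $p_1=0$ because $E_1$ is stable. For $2\le j<M$, the claim for block $j$ gives $B_l^\top\lambda_j=0$ for $l\ne j$. Multiplying (17) by $\lambda_j^\top$ gives $B_j^\top\lambda_j=0$, so $p_j=0$. Finally, $\dot q_j=-F_j^\top q_j$ gives $q_j=0$.

Part 2 of Lemma 3 now provides $P_i$ and a stable $F_i$ when $\Gamma_i=0$. Part 1 extends this to $i=M$ with small $\epsilon'$.

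*Step 4: the pair $(F_i-D_iU_{ii},X_i)$ is detectable for $i\ge2$.* For $i<M$ the matrix is $E_i$, which was treated above. For $i=M$, let
$$\dot\eta=(E_M+\Gamma_MD_M^\top P_M)\eta,\qquad x\equiv0 .$$
Since $X_M\Gamma_M=0$, identity (17) holds as before. Differentiate it. The matrix $\Gamma_M\Gamma_M^\top$ is constant, so $r$ appears only in the term $\epsilon'H_1\gamma\,r^\top G_M^\top P_M\eta$. The sign rule gives $G_M^\top P_M\eta=0$. Hence
$$\dot\eta=\big(E_M-(G_MG_M^\top-\Gamma_M\Gamma_M^\top)P_M\big)\eta,$$
and $\eta\to0$ because $P_M$ is stabilizing.

*Step 5: smoothing.* Replace the signs by smooth periodic functions, bounded by one and close to them in $L^1(0,1)$, and repeat Step 2. Apply part 1 of Lemma 3 to the blocks in order. The $P_i$ still exist, $E_1$ and the $F_i$ remain stable, and the conclusion of Step 4 persists. All coefficients are now smooth, and (15) and (16) still hold.

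*Step 6: the equilibrium.* Let $z_j\in\mathbb R^{n_j}$ evolve by
$$\dot z_j=F_jz_j+D_j\Big(u_j-\sum_kU_{jk}z_k\Big),$$
and prescribe $u_j=\sum_kU_{jk}z_k$. By (16), $x=\sum_jX_jz_j$ obeys (1) for arbitrary inputs. We therefore have a profile with memory $\xi=(z_2,\dots,z_M)$. In the coordinates $(z_1,\dots,z_M)$ its closed-loop matrix is $\operatorname{diag}(F_1,\dots,F_M)$, which is stable. From $\xi=0$, member $l$ plays $U_{l1}x$, and $U_{l1}$ is as close to $-K_l$ as we wish.

Let $S_i^{jk}$ be the blocks of $S_i$. Along a closed-loop trajectory, the $j$th block of $S_iz$ is the unique bounded solution of
$$-\dot\zeta=F_j^\top\zeta+X_j^\top Q_ix+U_{ij}^\top u_i.\tag{18}$$
The equalities in (3) read $U_{ik}=-D_i^\top S_i^{ik}$. There are three cases.

- If $k=i$, then $S_i^{ii}=P_i$ by (15), and the equality is the definition of $U_{ii}$.
- If $k>i$, take a trajectory in block $k$. Comparing (14) with (18) gives $S_i^{ik}z_k=p_i$, and the equality is the definition of $U_{ik}$.
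- If $k<i$, take a trajectory in block $i$. The same comparison gives $S_i^{ki}z_i=q_k$. By symmetry, $S_i^{ik}$ is the inclusion into the slot $q_k$. Hence $D_i^\top S_i^{ik}=-U_{ik}$.

Next let the opponent use $u_1=0$. The blocks $z_2,\dots,z_M$ decay, and so does $z_1$, because $F_1-D_1U_{11}=E_1$ is stable. By (2), $V_1(t_0)=\int(x^\top Q_1x-|v|^2)\le0$. Thus $S_1\le0$.

Finally, let member $i$ deviate at finite cost. Then $x,u_i\in L^2$. The other blocks decay exponentially, so $X_iz_i\in L^2$ and $\dot z_i-(F_i-D_iU_{ii})z_i\in L^2$. Step 4 and Lemma 3 give $z_i\to0$. By Lemma 1, the profile is an equilibrium. ∎

## III. The Nash and Team-Nash Options

In [1], the members either play independently or form a team that minimizes $\sum_{i\ge2}\alpha_iJ_i$, with $\alpha_i>0$. When memory is available, forming a team does not help the group obtain an equilibrium.

**Corollary 2.** *Let all $B_j\ne0$, and allow memory. For any $\alpha_i>0$, the team has an equilibrium against the opponent if and only if the independent members have one. Moreover, the gains of any memoryless Team-Nash equilibrium can be approximated uniformly, along the play, by an equilibrium of the independent members.*

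*Proof.* After its input is rescaled, the team game is a two-player game of the form (1) with the same $\ker B^\top$. So (H) is unchanged, and Theorem 3 gives the first statement. The gain of a memoryless team equilibrium satisfies (5), with $N>0$ and a stable closed loop, so it is deterrent. Apply Theorem 3 to this gain. The opponent's gain converges as well, because $P_1\to-N$ as $\epsilon\to0$. ∎

## IV. Illustrative Example

Let $x_1$ be the displacement of an evader from a pursuing vehicle, and let $-x_2$ be the velocity of the vehicle. The evader chooses a velocity, and the members jointly supply the acceleration:
$$\dot x_1=-ax_1+x_2+u_1,\qquad\dot x_2=\sum_{i\ge2}u_i,\qquad C=\operatorname{diag}(w_1,w_2).$$
Here $a\ge0$ is a restoring drift, and $\theta=w_2$. Condition (H) asks for $Y_{11}>0$ and $Y_{12}$ with
$$1-2aY_{11}+2Y_{12}+w_1Y_{11}^2+w_2Y_{12}^2<0 .$$
It therefore holds exactly when $a^2/w_1+1/w_2>1$.

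If $a=0$, the two thresholds coincide. For any group weights, a memoryless equilibrium exists if and only if $w_2<1$. The displacement then decays exponentially, however large the evader's reward $w_1$ for distance may be.

If $a^2\ge w_1$, then (H) holds for every $w_2$, so an equilibrium with memory always exists. Yet for each $w_2>1$, a group with $Q_i=\operatorname{diag}(\tau^4,\tau^2)$ and large $\tau$ has no memoryless equilibrium. These weights satisfy the dominance condition $\sum_iQ_i>0$ used in [1].

## V. Conclusion

For infinite-horizon AAO games with definite weights, we found two sharp limits on the strength of the opponent. With one shared actuator, a controllable plant and a single-input opponent at most one integrator upstream, memoryless equilibria exist for all group weights when $\theta<1$ and not when $\theta>1$. With arbitrary nonzero inputs and a memory of observed play, equilibria exist exactly under the $H_\infty$ condition.

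We have not settled the memoryless problem at $\theta=1$ or with several actuators. The strategies in Theorem 3 are periodic, and their memory grows exponentially with $M$. We do not know whether time-invariant memory always suffices. No claim is made about uniqueness, or about finite horizons with arbitrary terminal weights.

## References

[1] S. Talebi, M. A. Simaan and Z. Qu, "All-against-one linear-quadratic differential games," arXiv:1902.10292, 2019.

[2] A. W. Starr and Y. C. Ho, "Nonzero-sum differential games," *J. Optim. Theory Appl.*, vol. 3, 1969.

[3] G. P. Papavassilopoulos, J. V. Medanic and J. B. Cruz, Jr., "On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games," *J. Optim. Theory Appl.*, vol. 28, 1979.

[4] D. J. N. Limebeer, B. D. O. Anderson and B. Hendel, "A Nash game approach to mixed $H_2/H_\infty$ control," *IEEE Trans. Autom. Control*, vol. 39, 1994.

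[5] G. P. Papavassilopoulos and J. B. Cruz, Jr., "Sufficient conditions for Stackelberg and Nash strategies with memory," *J. Optim. Theory Appl.*, vol. 31, 1980.

[6] B. Tolwinski, A. Haurie and G. Leitmann, "Cooperative equilibria in differential games," *J. Math. Anal. Appl.*, vol. 119, 1986.

[7] G. Martín-Herrán and G. Zaccour, "Credible linear incentive equilibrium strategies in linear-quadratic differential games," *Ann. Int. Soc. Dynamic Games*, vol. 10, 2009.

[8] A. Marcet and R. Marimon, "Recursive contracts," *Econometrica*, vol. 87, 2019.

[9] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[10] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[11] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[12] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

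[13] S. Bittanti, P. Colaneri and G. De Nicolao, "The periodic Riccati equation," in *The Riccati Equation*. Springer, 1991.

## Appendix: Proof of Lemma 3

Consider the Hamiltonian system
$$\dot\eta=E\eta-H\pi,\qquad\dot\pi=-Q\eta-E^\top\pi .$$
A stabilizing solution of (13) exists exactly when this system has no Floquet multiplier of modulus one and its stable subspace is a graph $\pi=P(t)\eta$ at every $t$. In one direction, substituting $\pi-P\eta$ for $\pi$ makes the system block triangular, with diagonal blocks $E-HP$ and $-(E-HP)^\top$. In the other, invariance of the graph gives (13). The matrix $P$ is symmetric because the conserved symplectic form vanishes on decaying solutions.

The transition matrix on $[0,1]$ depends continuously on the coefficients in $L^1$. This proves part 1 for stability and for (13).

Under the hypotheses of part 2,
$$\frac d{dt}\operatorname{Re}(\pi^*\eta)=-\eta^*Q\eta-|G^\top\pi|^2 .$$
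For a Floquet solution with a multiplier of modulus one, $\pi^*\eta$ is periodic, so both terms on the right vanish. Then $\pi$ and $\eta$ are bounded solutions of (S) and (O), and hence zero. Multipliers occur in reciprocal pairs, so the stable subspace has half the total dimension. If a decaying solution has $\eta(t_0)=0$, integration over $[t_0,\infty)$ again makes both terms vanish. Then (S) and periodicity give $\pi=0$. So the stable subspace is a graph, which proves part 2.

Finally, let $\Psi$ be the monodromy matrix of $E$, and let $\mathcal W$ be the observability Gramian of $(E,X)$ on $[0,1]$. The pair $(E,X)$ is detectable exactly when $(\Psi,\mathcal W)$ is detectable in discrete time. This is an open condition, which completes part 1.

Under the hypotheses of part 3, the sequences $\eta(k+1)-\Psi\eta(k)$ and $\mathcal W\eta(k)$ are square-summable. Choose $\Lambda$ so that $\Psi-\Lambda\mathcal W$ has spectral radius less than one. Then $\eta(k)$ obeys a stable recursion with square-summable forcing. Hence $\eta(k)\to0$, and variation of constants gives $\eta(t)\to0$. ∎
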